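# Bandwidth and Regression Smoothness in the Kernel-based Conditional Independence Test: A √2 Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel-based conditional independence test (KCI) regresses kernel features of $X$ and $Y$ on $Z$. Its guarantees depend on a source exponent $\beta$ that measures how smooth these regressions are. Selecting a bandwidth changes the regression target, and hence $\beta$. In this paper, we determine how $\beta$ changes and what the change costs. For Gaussian kernels, $\beta$ is a nondecreasing concave function of the squared bandwidth, and every such function occurs. Under sub-Gaussian tails, we find the largest possible drop in closed form. We then obtain the minimax separation exponent at every bandwidth when the law of $Z$ is known. The rate at bandwidth $\omega$ is governed by smoothness at a *wider* bandwidth, and the threshold for the parametric rate involves only $\sqrt2\,\omega$. A statistic that regularizes each output frequency separately attains this rate. It can need half the smoothness required by the best bound based on bandwidth $\omega$ alone, and a version of it keeps its asymptotic level after kernel selection.

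## 1 Introduction

Testing whether $X\perp\!\!\!\perp Y\mid Z$ for a continuous $Z$ requires assumptions [Shah and Peters, 2020]. For KCI [Zhang et al., 2011], the usual assumption is a source condition on the conditional mean embeddings (CMEs) of $X$ and $Y$ given $Z$. Unlike a smoothness assumption on a conditional density, this condition involves the kernels chosen for $X$ and $Y$.

This matters once those kernels are selected. Wang et al. [2025] choose the two Gaussian bandwidths $\omega=(\omega_x,\omega_y)$ from a grid running from $0.1$ to $10$ times the median heuristic. They remark that the choice affects the source exponent, and their convergence rate contains an unspecified $\beta_\omega$. This raises a question. *If the regressions are smooth at one bandwidth, how smooth are they at another, and how far can the bandwidth move before testing becomes harder?*

**Contributions.** We answer both parts.

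- We characterize the possible functions $\omega\mapsto\beta_\omega$ (Theorem 2) and give the sharp comparison between two bandwidths under sub-Gaussian tails (Theorem 3).
- We find the minimax testing exponent for every bounded positive smoothness profile, with known $P_Z$ (Theorem 4). Let $p$ be the eigenvalue decay parameter of the regression kernel. The parametric rate holds when the two source exponents *at $\sqrt2\,\omega$* sum to more than $p$, and fails when they sum to less.
- If the source condition of Wang et al. is assumed at one pair of bandwidths, the bandwidths allowing the parametric rate form the exterior of an explicit ellipse, up to its boundary (Corollary 5).
- We prove Type I error control after selection from a finite grid, including a version for unknown $P_Z$ (Theorem 6).

## 2 Preliminaries

### 2.1 Related Works

**Regression error in CI testing.** Optimal CME rates for a fixed output kernel are due to Li et al. [2022], following Fischer and Steinwart [2020]. Pogodin et al. [2024] use them to bound the bias of KCI. Bergen et al. [2026], building on Lundborg et al. [2022], obtain uniform level when the product of the two regression errors is $o(n^{-1/2})$. He et al. [2025] show that selecting the kernel on $Z$ can amplify regression error. These results assume regularity at the output kernel in use.

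**Minimax theory.** Neykov et al. [2021] study CI testing with total variation separation. For a scalar expected conditional covariance, second-order estimators and matching lower bounds are due to Robins et al. [2008, 2009]. Their rate is the benchmark when smoothness is known at bandwidth $\omega$ only. We adapt their estimator and their random-sign mixtures.

**Changing the output norm.** Jin et al. [2023] study operator learning when the assumption and the loss use different output norms. The idea of regularizing each output direction along a contour of constant variance is theirs. They treat regression with polynomial spectra, rather than testing or bandwidth selection. The nesting of Gaussian RKHSs is well known [Zhang and Zhao, 2011]. Our concavity proof is the logarithmic convexity argument familiar from the backward heat equation [Payne, 1975].

### 2.2 Kernel-based measures of conditional dependence

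**KCI in the frequency domain.** Let $X\in\mathbb R^{d_x}$, $Y\in\mathbb R^{d_y}$ and $d=d_x+d_y$. The kernel $k_\tau(x,x')=e^{-|x-x'|^2/(2\tau^2)}$ has spectral measure $\Lambda_\tau=\mathcal N(0,\tau^{-2}I)$. For a pair $\omega$, write $\Lambda_\omega=\Lambda_{\omega_x}\otimes\Lambda_{\omega_y}$. Let $\phi$ be the feature map of the kernel $k_Z$, and put

$$U=e^{i\xi\cdot X},\quad V=e^{i\zeta\cdot Y},\quad f_\xi(Z)=\mathbb E[U\mid Z],\quad g_\zeta(Z)=\mathbb E[V\mid Z].$$

By Bochner's theorem, the decomposed KCI statistic of Wang et al. is

$$C^2_{\mathrm{KCI},\omega}=\|\Sigma\|_\omega^2:=\int\|\Sigma(\xi,\zeta)\|^2\,d\Lambda_\omega,\qquad \Sigma(\xi,\zeta)=\mathbb E[(U-f_\xi)(V-g_\zeta)\phi(Z)].$$

**Source exponents.** Let $k_R$ be the kernel used for regression on $Z$. Suppose its eigenvalues are $1\ge\mu_1\ge\mu_2\ge\dots>0$ and its eigenfunctions $e_j$ form an orthonormal basis of $L^2(P_Z)$. Write $\|\cdot\|_2$ for the $L^2(P_Z)$ norm and $\|f\|_{[\beta]}^2=\sum_j\mu_j^{-\beta}|\langle f,e_j\rangle|^2$. Then

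$$S_X(\beta,\tau)=\int\|f_\xi\|_{[\beta]}^2\,\Lambda_\tau(d\xi)$$

is the squared $[\mathrm{HS}]^\beta$ norm of the CME of $X$ at bandwidth $\tau$. The source condition says that it is finite. Note that $S_X(0,\tau)\le1$.

**Definition 1.** The *source exponent* is $\beta_X(\tau)=\sup\{\beta\ge0:S_X(\beta,\tau)<\infty\}$. We define $S_Y$ and $\beta_Y$ likewise. A *profile* is a nondecreasing function $b:(0,\infty)\to[0,\infty)$ such that $b(\tau)$ is concave in $\tau^2$.

## 3 Frequency-wise regression for conditional independence testing

**Variance budget.** Put $q=(\omega_x^2|\xi|^2+\omega_y^2|\zeta|^2)/2$. The norm $\|\cdot\|_\omega$ weights a frequency by $e^{-q}$, so its estimate can afford about $e^q$ times the usual variance. For a parameter $M$, we therefore use

$$m=m(\xi,\zeta)=\lfloor M\,w_d(q)\rfloor,\qquad w_d(q)=e^q(1+q)^{-d},$$

eigenfunctions at that frequency.

**Statistic for known $P_Z$.** Let $K_m(z,z')=\sum_{j\le m}e_j(z)e_j(z')$ and

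$$A_m(z,z')=K_m(z,z')\,[\phi(z)+\phi(z')]-\int K_m(z,\tilde z)K_m(z',\tilde z)\phi(\tilde z)\,P_Z(d\tilde z).$$

From $n$ i.i.d. observations with empirical measure $P_n$, define

$$\hat\Sigma(\xi,\zeta)=P_n[UV\phi]-\frac1{n(n-1)}\sum_{i\ne j}U_iV_j\,A_m(Z_i,Z_j).\tag{1}$$

**Why $\sqrt2$ appears.** Take $M=n$. At the critical smoothness, the squared bias at a frequency carries the factor $1/m\approx e^{-q}/n$. Together with the weight $e^{-q}$ this gives $e^{-2q}$, the spectral weight of bandwidth $\sqrt2\,\omega$.

**Statistic for unknown $P_Z$.** Take an independent training sample $(X_i',Y_i',Z_i')_{i\le n}$. At frequency $\xi$, use the ridge

$$\lambda=\big[M'w_{d_x}(\omega_x^2|\xi|^2/2)\big]^{-1/p},\qquad M'=\sqrt n/\log n,$$

with $p$ from (EVD) below. Let $H=K(K+(n+1)\lambda I)^{-1}$, where $K$ is the Gram matrix of $k_R$ on $(Z_1',\dots,Z_n',z)$. Following Forster and Warmuth [2002], let $\tilde f_\xi(z)$ be

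$$(1-H_{n+1,n+1})\sum_{i\le n}H_{n+1,i}\,U_i',$$

projected onto the unit disc. Define $\tilde g_\zeta$ likewise. The plug-in statistic is $P_n\tilde W$, where $\tilde W=(U-\tilde f_\xi)(V-\tilde g_\zeta)\phi$. Its oracle counterpart is $P_nW$, where $W=(U-f_\xi)(V-g_\zeta)\phi$.

## 4 Theoretical Results

The testing results use three assumptions.

- **(Boundedness)** The kernels $k_Z$ and $k_R$ are measurable with separable RKHSs, $k_Z\le1$, and $k_R$ is bounded.
- **(EVD)** $\mu_j\le c_\mu j^{-1/p}$ for some $p\in(0,1)$.
- **(SRC)** For bounded positive profiles $b_x,b_y$ and some $L>1$, we have $S_X(b_x(\tau),\tau)\le L$ and $S_Y(b_y(\tau),\tau)\le L$ for all $\tau>0$.

Let $\mathcal P$ be the set of laws with marginal $P_Z$ that satisfy (SRC).

Most of our constructions use the *Sobolev model*. There $Z$ is uniform on the torus $[0,1)^D$, and $k_R$ has the trigonometric eigenbasis with eigenvalues $(1+|l|^2)^{-D/(2p)}$, $l\in\mathbb Z^D$. Thus $\|\cdot\|_{[\beta]}$ is the Sobolev norm of order $D\beta/(2p)$.

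### 4.1 How the source exponent depends on the bandwidth

**Theorem 2.** *(i) For any law, $\beta_X$ is either identically infinite or a profile. In particular, for $\tau<\sigma$,*

$$\frac{\tau^2}{\sigma^2}\,\beta_X(\sigma)\le\beta_X(\tau)\le\beta_X(\sigma).$$

*(ii) Let $\pi$ be a density with $\inf_x\pi(x)e^{\epsilon|x|^2}>0$ for all $\epsilon>0$. In the Sobolev model, every profile equals $\beta_X$ for some absolutely continuous law of $(X,Z)$ with $X\sim\pi$.*

Part (ii) covers Laplace, logistic and Student marginals. Lighter tails restrict the profile further.

**Theorem 3.** *Let $v>0$, and suppose $\mathbb E\,e^{|X|^2/(2v')}<\infty$ for all $v'>v$. For $\tau<\sigma$,*

$$\beta_X(\tau)\ge\theta_v\,\beta_X(\sigma),\qquad \theta_v=1-\frac{\operatorname{artanh}\big(\kappa(1-\tau^2/\sigma^2)\big)}{\operatorname{artanh}\kappa},\qquad\kappa=\frac{\sigma}{\sqrt{\sigma^2+4v}}.$$

*The constant is optimal for all $v,\tau,\sigma$ and every dimension. If $X=Z\sim\mathcal N(0,vI)$ and $k_R=k_\sigma$, then $\beta_X(\sigma)=1$ and $\beta_X(\tau)=\theta_v$.*

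As $v\to\infty$, $\theta_v\to\tau^2/\sigma^2$. As $v\to0$, $\theta_v\to1$. Hence the exponent is constant in the bandwidth when the tails are lighter than every Gaussian. Both theorems are proved in Appendix A.

### 4.2 The minimax rate at each bandwidth

Fix $\omega$ and $\alpha\in(0,1/2)$. The *minimax separation* $\Delta_n$ is the infimum of those $\Delta$ for which some test has:

- Type I error at most $\alpha$ at every conditionally independent law in $\mathcal P$;
- Type II error at most $\alpha$ at every law in $\mathcal P$ with $C_{\mathrm{KCI},\omega}\ge\Delta$.

Define

$$B(t)=\frac{b_x(\sqrt t\,\omega_x)+b_y(\sqrt t\,\omega_y)}{p}.$$

Since $B$ is bounded, positive and concave, the equation $t=1+B(t)$ has a unique solution $t^*>1$. Moreover, $t<1+B(t)$ exactly when $t<t^*$. Put

$$r=\min\Big\{\frac12,\ 1-\frac1{t^*}\Big\}.$$

**Theorem 4.** *Suppose the three assumptions hold and $P_Z$ is known.*

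*(i) With $M=n^{2-2r}$, the estimator (1) satisfies $\sup_{\mathcal P}\mathbb E\|\hat\Sigma-\Sigma\|_\omega^2\le n^{-2r+o(1)}$. The bound is $O(1/n)$, with $M=n$, if*

$$b_x(\sqrt2\,\omega_x)+b_y(\sqrt2\,\omega_y)>p.\tag{2}$$

*(ii) In the Sobolev model with $\mathbb E\phi(Z)\ne0$, we have $\Delta_n=n^{-r+o(1)}$. Under (2), $\Delta_n\asymp n^{-1/2}$. If the reverse strict inequality holds in (2), then $r<1/2$.*

The proofs are in Appendices B and C. Under (2), the estimator needs no knowledge of the profiles.

If the profiles are flat beyond $\omega$, then $r=\min\{1/2,\,B(1)/(1+B(1))\}$. This is the rate of Robins et al. [2009], and no better rate follows from $\beta_\omega$ alone. Its parametric threshold is $B(1)=1$. Whenever that rate is slower than parametric and a profile keeps increasing past $\omega$, Theorem 4 improves it by a power of $n$. Since $B(2)$ can equal $2B(1)$, the parametric rate can hold as soon as $B(1)>1/2$.

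**Corollary 5.** *In the setting of Theorem 4(ii), replace (SRC) by the two conditions $S_X(\beta_x,\sigma_x)\le L$ and $S_Y(\beta_y,\sigma_y)\le L$, where $\beta_x,\beta_y>1$. Then*

$$\Delta_n=n^{-\min\{1/2,\,T\}+o(1)},\qquad T=\frac1p\Big(\beta_x\frac{\omega_x^2}{\sigma_x^2}+\beta_y\frac{\omega_y^2}{\sigma_y^2}\Big),$$

*and $\Delta_n\asymp n^{-1/2}$ if $T>1/2$.*

Thus either bandwidth can be reduced by any fixed factor without affecting the rate, provided the other stays at its reference value. Reducing both can make the exponent arbitrarily small.

### 4.3 Type I error after kernel selection

Let $\Omega$ be a finite grid, and let $\hat\omega\in\Omega$ be any function of the training sample. For example, it may maximize the criterion of Wang et al. Let $\hat c_\omega$ be the $1-\alpha$ quantile of $\sum_j\hat\lambda_j\chi^2_{1,j}$, where the $\hat\lambda_j$ are the eigenvalues of the matrix $(n^{-1}\operatorname{Re}\langle\tilde W_i,\tilde W_k\rangle_\omega)_{i,k}$.

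**Theorem 6.** *Suppose the three assumptions hold, together with one of the following.*

*(a) $P_Z$ is known, (2) holds on $\Omega$, and $\bar\Sigma_\omega=\hat\Sigma+(P_n-P_Z)[\tilde f_\xi\tilde g_\zeta\phi]$ with $M=n/\log n$.*

*(b) $P_Z$ is unknown, $\min\{b_x(\sqrt2\,\omega_x),b_y(\sqrt2\,\omega_y)\}>p$ on $\Omega$, and $\bar\Sigma_\omega=P_n\tilde W$.*

*Then $\sqrt n\,\|\bar\Sigma_{\hat\omega}-P_nW\|_{\hat\omega}\to0$ in probability, uniformly over $\mathcal P$. At each conditionally independent law in $\mathcal P$ for which $W$ is not almost surely zero,*

$$\Pr\big(n\|\bar\Sigma_{\hat\omega}\|_{\hat\omega}^2>\hat c_{\hat\omega}\big)\to\alpha.$$

The proof is in Appendix D. In case (b), both CMEs are learned at rate $o(n^{-1/4})$. The fixed-kernel rate $n^{-\beta/(2(\beta+p))}$ of Li et al. [2022] gives this only when $\beta>p$ at $\omega$ itself.

## 5 Numerical Illustration

Table 1 evaluates the formulas for $\omega=c\sigma$, $\beta_x=\beta_y=1.2$ and $p=0.8$, so that $T=3c^2$. No simulation is involved. All multipliers except $0.45$ belong to the grid of Wang et al.

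**Table 1:** Retained smoothness and testing exponents.

| Multiplier $c$ | 0.1 | 0.3 | 0.45 | 0.75 | 1 |
|---|---|---|---|---|---|
| Guaranteed fraction of $\beta$, any tails | 0.010 | 0.090 | 0.203 | 0.563 | 1 |
| Guaranteed fraction of $\beta$, $v=\sigma^2$ | 0.012 | 0.102 | 0.225 | 0.588 | 1 |
| Exponent from $\beta_\omega$ alone | 0.029 | 0.213 | 0.378 | 0.5 | 0.5 |
| Minimax exponent (Corollary 5) | 0.030 | 0.270 | 0.5 | 0.5 | 0.5 |

Gaussian tails give little protection when the reference bandwidth equals the standard deviation. The parametric range extends down to $c\approx0.41$, against $c\approx0.58$ from $\beta_\omega$ alone. At the two smallest multipliers, no valid test attains the parametric rate over this class.

## 6 Conclusion and Future Work

We described how the source exponent varies with the Gaussian bandwidth, and showed that the testing rate depends on smoothness at a wider bandwidth than the one in use.

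Some questions remain open. Our minimax upper bound needs $P_Z$, and we do not claim that condition (b) of Theorem 6 is necessary. The slower rates are determined only up to $n^{o(1)}$. Our lower bound uses Gaussian base measures of large variance, so the exact rate under a fixed sub-Gaussian constraint is not settled. We have not studied the computational cost of the frequency integrals.

# Appendices

Appendix A treats the source exponent. Appendices B and C prove the upper and lower minimax bounds, and Appendix D treats Type I error. The constants $c,C>0$ may change from line to line. In Appendices B–D they depend neither on $n$ nor on the law in $\mathcal P$.

## A Proofs for the Source Exponent

### A.1 Proof of Theorem 2

**Part (i).** We have

$$\tau^{-d_x}S_X(\beta,\tau)=(2\pi)^{-d_x/2}\sum_j\int|\langle f_\xi,e_j\rangle|^2\exp\Big(\beta\log\frac1{\mu_j}-\frac{\tau^2|\xi|^2}2\Big)d\xi.$$

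This is nondecreasing in $\beta$ and nonincreasing in $\tau$. By Hölder's inequality it is log-convex in $(\beta,\tau^2)$. Its domain of finiteness is therefore convex, so $\beta_X$ is nondecreasing and concave in $\tau^2$.

For any $\tau,\sigma>0$ and $0<\theta<\min\{1,\tau^2/\sigma^2\}$, write $\tau^2=\theta\sigma^2+(1-\theta)\tau_0^2$ with $\tau_0>0$. Log-convexity and $S_X(0,\tau_0)\le1$ give

$$S_X(\theta\beta,\tau)\le C(\theta,\tau,\sigma,d_x)\,S_X(\beta,\sigma)^\theta.\tag{3}$$

This proves the stated inequality. It also shows that $\beta_X$ is infinite everywhere if it is infinite somewhere.

For part (ii) and for the lower bound, we need the following calculation. Let $\gamma_\ell$ be the density of $\mathcal N(0,\ell^2I)$ on $\mathbb R^{d_x}$, and put $s_\ell(\tau)=\tau^2/(1+\tau^2/(2\ell^2))$.

**Lemma 7.** *Let $\nu(x)=\gamma_\ell(x)\sin(Nx_1)$ and $\mathcal E_{\ell,N}(\tau)=\int|\hat\nu|^2d\Lambda_\tau$. Then $\mathcal E_{\ell,N}(\tau)\le e^{-N^2s_\ell(\tau)/2}$. If $\ell\ge\tau$ and $N\tau\ge2$, then also*

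$$\mathcal E_{\ell,N}(\tau)\ge\tfrac14(1+2\ell^2/\tau^2)^{-d_x/2}e^{-N^2\tau^2/2}.$$

*Proof.* With $\mathbf N=(N,0,\dots,0)$, we have $2i\hat\nu(\xi)=e^{-\ell^2|\xi+\mathbf N|^2/2}-e^{-\ell^2|\xi-\mathbf N|^2/2}$. Gaussian integration gives

$$\mathcal E_{\ell,N}(\tau)=\tfrac12(1+2\ell^2/\tau^2)^{-d_x/2}\big(e^{-N^2s_\ell(\tau)/2}-e^{-N^2\ell^2}\big).$$

The upper bound is immediate. For the lower bound, use $s_\ell(\tau)\le\tau^2\le\ell^2$. ∎

**Part (ii).** Let $b$ be a profile. Its supporting lines in the variable $\tau^2$ have nonnegative slope and intercept. Hence $b$ is the infimum of the functions $a+h\tau^2$ that dominate it and have positive rational $a,h$. List these pairs as $(a_k,h_k)_{k\ge1}$, with each pair occurring infinitely often.

Put $\delta_k=2^{-k-1}\inf(\pi/\gamma_k)\in(0,2^{-k-1}]$. Choose distinct nonconstant eigenfunctions $e_{j_k}$ with $L_k:=\log(1/\mu_{j_k})\ge k\log(k/\delta_k)$. Set $N_k^2=2h_kL_k$ and

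$$\pi(x\mid z)=\pi(x)+\sum_k\delta_ke^{-a_kL_k/2}\,e_{j_k}(z)\,\gamma_k(x)\sin(N_kx_1).$$

Since $|e_j|\le\sqrt2$, the sum is at most $\pi(x)/\sqrt2$ in absolute value. It integrates to zero in $x$ and in $z$. So $\pi(x\mid z)$ is a conditional density with marginal $\pi$, and

$$S_X(\beta,\tau)=\int|\hat\pi|^2d\Lambda_\tau+\sum_k\delta_k^2\,e^{(\beta-a_k)L_k}\,\mathcal E_{k,N_k}(\tau).$$

Suppose $\beta<b(\tau)$. Then $a_k+h_ks_k(\tau)\ge b(\tau)s_k(\tau)/\tau^2>\beta$ for large $k$. By Lemma 7 the $k$th term is then at most $\delta_k^2$, so the sum converges.

Suppose $\beta>b(\tau)$. Some listed pair has $\epsilon:=\beta-a-h\tau^2>0$. At its occurrences with large $k$, the term is at least $c\,\delta_k^2k^{-d_x}(k/\delta_k)^{\epsilon k}$, which tends to infinity. Hence $\beta_X=b$. ∎

### A.2 Proof of Theorem 3

**Hermite expansion.** Put $\rho=(1-\kappa)/(1+\kappa)$ and $a=1/(2v\kappa)$. Let $\varphi_k$, $k\in\mathbb N^{d_x}$, be the Hermite functions of $\sqrt a\,x$, normalized in $L^2(dx)$. They are uniformly bounded [Indritz, 1961]. For $0<y<1$, Mehler's formula reads

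$$\sum_ky^{|k|}\varphi_k(x)\varphi_k(x')=\Big(\frac{a}{\pi(1-y^2)}\Big)^{d_x/2}\exp\Big(-\frac a4\frac{1-y}{1+y}|x+x'|^2-\frac a4\frac{1+y}{1-y}|x-x'|^2\Big).$$

Let $\psi_k=e^{|x|^2/(4v)}\varphi_k$. Taking $y=\rho$ gives

$$k_\sigma(x,x')=c_0\sum_k\rho^{|k|}\psi_k(x)\psi_k(x').\tag{4}$$

Let $c_k(\xi)=\int e^{i\xi\cdot x-|x|^2/(4v)}\varphi_k(x)\,dx$. Multiply Mehler's formula by $e^{i\xi\cdot(x-x')-(|x|^2+|x'|^2)/(4v)}$ and integrate in the variables $x\pm x'$. The result is

$$\mathcal G(\xi,y):=\sum_k|c_k(\xi)|^2y^{|k|}=\frac{c_1\,e^{Q(y)|\xi|^2/2}}{(1-\rho^2y^2)^{d_x/2}},\qquad Q(y)=\frac{2\sigma^2\rho\,(y-1)}{(1-\rho)(1+\rho y)}.\tag{5}$$

The right side is holomorphic for $|y|<1/\rho$. So (5) holds for $0<y<1/\rho$, and the series diverges for $y\ge1/\rho$.

The function $Q$ increases from $Q(1)=0$ to $Q(1/\rho)=\sigma^2$. Solving $Q(y)=\tau^2$ gives

$$\rho y=\frac{1-\kappa(1-\tau^2/\sigma^2)}{1+\kappa(1-\tau^2/\sigma^2)},$$

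that is, $y=\rho^{-\theta_v}$. Consequently, for $\theta\ge0$,

$$\int\mathcal G(\xi,\rho^{-\theta})\,\Lambda_\tau(d\xi)<\infty\iff\theta<\theta_v.\tag{6}$$

This also holds for $\tau=\sigma$, with $\theta_v=1$.

**The inequality.** Since $\theta_v$ is continuous in $v$, we may assume $\mathbb Ee^{|X|^2/(2v)}<\infty$. Then the $\psi_k$ are bounded in $L^2(P_X)$, so $F_k=\mathbb E[\psi_k(X)\mid Z]$ satisfies $\|F_k\|_2\le C$.

Suppose $S_X(\beta,\sigma)<\infty$. With $(X',Z')$ an independent copy, (4) gives

$$S_X(\beta,\sigma)=\sum_j\mu_j^{-\beta}\,\mathbb E[e_j(Z)e_j(Z')k_\sigma(X,X')]=c_0\sum_k\rho^{|k|}\|F_k\|_{[\beta]}^2.$$

Thus $\|F_k\|_{[\beta]}\le C\rho^{-|k|/2}$. By Hölder's inequality, $\|F_k\|_{[\theta\beta]}\le C\rho^{-\theta|k|/2}$ for $0<\theta<1$.

By (5), $\sum_k|c_k(\xi)|<\infty$. Hence $e^{i\xi\cdot x}=\sum_kc_k(\xi)\psi_k(x)$ pointwise and in $L^2(P_X)$, and $f_\xi=\sum_kc_k(\xi)F_k$. For $\theta<\theta'<\theta_v$, the Cauchy–Schwarz inequality yields

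$$\|f_\xi\|_{[\theta\beta]}^2\le C\Big(\sum_k\rho^{(\theta'-\theta)|k|}\Big)\mathcal G(\xi,\rho^{-\theta'}).$$

By (6), $S_X(\theta\beta,\tau)<\infty$.

**Sharpness.** Let $X=Z\sim\mathcal N(0,vI)$ and $k_R=k_\sigma$. The $\psi_k$ form an orthogonal basis of $L^2(P_Z)$ and have equal norms. By (4), they are the eigenfunctions of $k_R$, with eigenvalues proportional to $\rho^{|k|}$. Hence $\|f_\xi\|_{[\beta]}^2$ is a constant multiple of $\mathcal G(\xi,\rho^{-\beta})$, and (6) gives both exponents. ∎

Adding independent $\mathcal N(0,\eta^2I)$ noise to $X$ replaces $\tau^2$ by $\tau^2+2\eta^2$ in this example. Nondegenerate linear Gaussian models therefore come arbitrarily close to equality.

## B Proof of the Upper Bound

**Lemma 8.** *We have $\int w_d(q)\,d\Lambda_\omega<\infty$. If $1\le t<1+B$ and $F\ge0$, then*

$$\int w_d(q)^{-B}F\,d\Lambda_\omega\le C\int F\,d\Lambda_{\sqrt t\omega}.$$

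*Both statements also hold for $\xi$ or $\zeta$ alone, with the corresponding dimension.*

*Proof.* Under $\Lambda_\omega$, $q$ has the Gamma$(d/2)$ law, and $\int_0^\infty q^{d/2-1}(1+q)^{-d}dq<\infty$. For the second claim, $w_d(q)^{-B}\le Ce^{-(t-1)q}$ and $d\Lambda_{\sqrt t\omega}=t^{d/2}e^{-(t-1)q}d\Lambda_\omega$. ∎

Fix $(\xi,\zeta)$ and drop it from the notation. Let $\Pi$ be the projection onto $e_1,\dots,e_m$, applied coordinatewise to vector-valued functions, and write $f^\perp=f-\Pi f$. Define

$$R=\hat\Sigma-\Sigma-(P_n-P)[(UV-Ug-Vf)\phi].$$

**Lemma 9.** *For $n\ge2$,*

$$\mathbb E\|R\|^2\le\|f^\perp\|_2^2\|g^\perp\|_2^2+\frac2n\big(\|f^\perp\|_2^2+\|g^\perp\|_2^2\big)+\frac{36m}{n^2}.$$

*Proof.* Integrating $A_m$ in one argument gives

$$\mathbb E[g(Z')A_m(\cdot,Z')]=\phi\,\Pi g+\Pi(\phi g)-\Pi(\phi\,\Pi g)=\phi g-(\phi g^\perp)^\perp,$$

and likewise for $f$. So the double sum in (1), with its normalization, has mean $\mathbb E[fg\phi]-\mathbb E[f^\perp g^\perp\phi]$. Since $\Sigma=\mathbb E[(UV-fg)\phi]$, the Hoeffding decomposition gives

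$$R=\mathbb E[f^\perp g^\perp\phi]+(P_n-P)\big[U(\phi g^\perp)^\perp+V(\phi f^\perp)^\perp\big]-R_2,$$

where $R_2$ is the degenerate second-order part. The three terms are orthogonal. The first two are bounded as claimed because $|U|=|V|=1$ and $\|\phi\|\le1$.

For the third, $\mathbb E\|R_2\|^2\le2\,\mathbb E\|A_m(Z,Z')\|^2/(n(n-1))$. Each of the three summands of $A_m$ has second moment at most $m$. For the first two, this follows from $\mathbb EK_m(Z,Z')^2=m$. For the integral, Bessel's inequality gives $\sum_{j,k\le m}\|\mathbb E[e_je_k\phi]\|^2\le m$. Hence $\mathbb E\|A_m\|^2\le9m$. ∎

**Proof of Theorem 4(i).** Take $\beta_1,\beta_2\ge0$, put $B=(\beta_1+\beta_2)/p$, and let $1\le t<1+B$. We have $\|f^\perp\|_2^2\le\mu_{m+1}^{\beta_1}\|f\|_{[\beta_1]}^2$, and likewise for $g$. Also $m+1>Mw_d(q)$. By (EVD) and Lemma 8,

$$\int\|f_\xi^\perp\|_2^2\|g_\zeta^\perp\|_2^2\,d\Lambda_\omega\le CM^{-B}S_X(\beta_1,\sqrt t\,\omega_x)\,S_Y(\beta_2,\sqrt t\,\omega_y),\qquad\int m\,d\Lambda_\omega\le CM.\tag{7}$$

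Take $\beta_1=b_x(\sqrt t\,\omega_x)$ and $\beta_2=b_y(\sqrt t\,\omega_y)$. The linear term in the definition of $R$ has second moment at most $9/n$. Therefore, for every $t\in[1,t^*)$,

$$\sup_{\mathcal P}\mathbb E\|\hat\Sigma-\Sigma\|_\omega^2\le C_t\big(n^{-1}+Mn^{-2}+M^{-B(t)}\big).$$

Condition (2) means $t^*>2$. In that case, take $t=2$ and $M=n$. Otherwise $M=n^{2/t^*}$, and we let $t\uparrow t^*$, so that $B(t)\to t^*-1$. ∎

Let $\mathcal R_n$ be this risk bound. By Markov's inequality, the test that rejects when $\|\hat\Sigma\|_\omega>\sqrt{\mathcal R_n/\alpha}$ shows that $\Delta_n\le2\sqrt{\mathcal R_n/\alpha}$.

## C Proof of the Lower Bound

**The parametric bound.** Let $(X,Y)$ be independent of $Z$. Compare the standard Gaussian law of $(X,Y)$ with the law having relative density $1+\delta n^{-1/2}\sin x_1\sin y_1$. Both lie in $\mathcal P$. Their $n$-fold products have Kullback–Leibler divergence at most $\delta^2$, and the second has $C_{\mathrm{KCI},\omega}\ge c\delta n^{-1/2}$. For small $\delta$, Pinsker's inequality gives $\Delta_n\ge cn^{-1/2}$.

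It remains to treat $t^*<2$.

**Supporting lines.** Choose $a_x,h_x\ge0$ with $b_x(\sqrt t\,\omega_x)/p\le a_x+h_xt$ for all $t>0$ and equality at $t^*$. Do the same for $Y$, and put $a=a_x+a_y$ and $h=h_x+h_y$. Then $a+ht^*=t^*-1$, so

$$a<1,\qquad\frac{a+h}{1+a}=1-\frac1{t^*}=r.$$

Fix $\epsilon>0$. We claim that for large $\ell\ge\max\{\omega_x,\omega_y\}$,

$$\frac{b_x(\tau)}p\le a_x+(h_x+2\epsilon)\frac{s_\ell(\tau)}{\omega_x^2}\quad\text{for all }\tau>0,\tag{8}$$

and likewise for $Y$. Choose $\tau_0$ with $\epsilon\tau_0^2/\omega_x^2\ge\sup b_x/p$. Then choose $\ell$ so that $(h_x+2\epsilon)s_\ell(\tau)\ge(h_x+\epsilon)\tau^2$ for $\tau\le\tau_0$. This gives (8) up to $\tau_0$. Beyond $\tau_0$, it holds because $s_\ell$ is increasing.

**Construction.** Divide the torus into $m=J^D$ cubes, where $J=\lceil n^{2/(D(1+a))}\rceil$. Then $m\ge n$ and $m\asymp n^{2/(1+a)}$.

Take a smooth $\psi\ne0$ with $|\psi|\le1$, supported inside $(0,1)^D$. For $\varepsilon\in\{\pm1\}^m$, put $\psi_\varepsilon(z)=\sum_j\varepsilon_j\psi(Jz-j)$. The summands have disjoint supports, so the Sobolev norm of integer order $k$ is $O(J^k)$. By interpolation, $\|\psi_\varepsilon\|_{[\beta]}^2\le Cm^{\beta/p}$ for $\beta$ in any bounded range.

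For $0<\delta\le1/4$, define

$$F(x)=\eta_x\sin(N_xx_1),\qquad\eta_x=\delta m^{-a_x/2},\qquad\tfrac12N_x^2\omega_x^2=(h_x+2\epsilon)\log m.$$

Define $G(y)$, $\eta_y$ and $N_y$ likewise. By symmetry, assume $\eta_y\le\eta_x$. Given $Z=z$, let $(X,Y)$ have one of the following densities relative to $\gamma_\ell\otimes\gamma_\ell$:

$$P^0_\varepsilon:\ (1+\psi_\varepsilon F)(1+\psi_\varepsilon G),\qquad P^1_\varepsilon:\ 1+\psi_\varepsilon F+\psi_\varepsilon^2FG.$$

Both are at least $1/2$, and $P^0_\varepsilon$ is conditionally independent.

**Membership.** Under either law, $X$ has relative conditional density $1+\psi_\varepsilon F$. By Lemma 7 and (8),

$$S_X(b_x(\tau),\tau)^{1/2}\le1+C\eta_x\,m^{b_x(\tau)/(2p)}e^{-N_x^2s_\ell(\tau)/4}\le1+C\delta.$$

The same bound holds for $Y$, whose relative conditional density under $P^1_\varepsilon$ is $1$. For small $\delta$, all these laws lie in $\mathcal P$.

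**Separation.** Under $P^1_\varepsilon$, the relative joint density minus the product of its marginals is $\psi_\varepsilon^2FG$. Hence

$$C^2_{\mathrm{KCI},\omega}=\eta_x^2\eta_y^2\,\mathcal E_{\ell,N_x}(\omega_x)\,\mathcal E_{\ell,N_y}(\omega_y)\,\|\mathbb E[\psi_\varepsilon^2\phi]\|^2.$$

The function $\psi_\varepsilon^2$ does not depend on $\varepsilon$, and it converges weakly in $L^2$ to the constant $\int\psi^2$. Since $\mathbb E\phi\ne0$, the last factor stays away from zero for large $n$. Lemma 7 then gives

$$C_{\mathrm{KCI},\omega}\ge c\,m^{-(a+h+4\epsilon)/2}\ge c\,n^{-r-4\epsilon}.$$

**Indistinguishability.** Draw $\varepsilon$ uniformly and condition on $Z_1,\dots,Z_n$. Both mixtures then factorize over the cubes.

Consider a cube containing $k$ observations, with bump values $\psi_i$, and put $D_i=1+\psi_i^2F_iG_i\le2$. Let $p_0$ and $p_1$ be the two relative mixture densities of these observations. Averaging over the sign removes the subsets of odd size, so

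$$p_0-p_1=\sum_{|I|\ge2\text{ even}}\ \prod_{i\notin I}D_i\prod_{i\in I}\psi_i\,\Big[\prod_{i\in I}(F_i+G_i)-\prod_{i\in I}F_i\Big].$$

Each bracket is at most $|I|\eta_y(2\eta_x)^{|I|-1}\le4\eta_x\eta_y$ in absolute value. Thus $|p_0-p_1|\le4\cdot3^k\eta_x\eta_y\mathbf 1\{k\ge2\}$, while $p_1\ge2^{-k}$. Bounding KL by $\chi^2$, the cube contributes at most $16\cdot18^k\binom k2\eta_x^2\eta_y^2$.

The count $k$ is Binomial$(n,1/m)$ and $m\ge n$, so

$$\mathbb E\Big[\binom k2 18^k\Big]=\binom n2\frac{18^2}{m^2}\Big(1+\frac{17}m\Big)^{n-2}\le\frac{Cn^2}{m^2}.$$

Summing over the cubes, the divergence between the mixtures is at most $C\delta^4n^2m^{-1-a}\le C\delta^4$. For small $\delta$, their total variation distance is below $1-2\alpha$, so no test has both errors at most $\alpha$. Hence $\Delta_n\ge cn^{-r-4\epsilon}$ for every $\epsilon>0$. This completes Theorem 4(ii). ∎

**Proof of Corollary 5.** Put $b_x(\tau)=\beta_x\min\{1,\tau^2/\sigma_x^2\}$, and define $b_y$ likewise. The class $\mathcal P$ for these profiles is contained in the class of the corollary, so the lower bounds transfer.

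Conversely, (3) bounds $S_X(\beta_1,\tau)$ uniformly over the class of the corollary for each $\beta_1<b_x(\tau)$, and likewise for $Y$. The inequalities $t<1+B$ used in Appendix B are strict. We may therefore apply (7) with slightly smaller exponents, and the upper bounds transfer too.

It remains to compute $r$. Suppose $T\le1/2$. Since $\beta_x,\beta_y>p$, both ratios $\omega_x^2/\sigma_x^2$ and $\omega_y^2/\sigma_y^2$ are below $1/2$. So $B(t)=tT$ on $[1,2]$, which gives $t^*=1/(1-T)$ and $r=T$.

Suppose $T>1/2$. Then either $B(2)=2T>1$, or one profile has reached its maximum and $B(2)\ge\min\{\beta_x,\beta_y\}/p>1$. In both cases (2) holds. ∎

## D Proof of Type I Error Control

The following is a ridge form of the leave-one-out bound of Forster and Warmuth [2002].

**Lemma 10.** *For $0\le\beta\le1$, we have $\mathbb E\|\tilde f_\xi-f_\xi\|_2^2\le\lambda^\beta\|f_\xi\|_{[\beta]}^2+C\lambda^{-p}/n$.*

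*Proof.* Projection onto the unit disc only reduces the error, so we omit it. Take $n+1$ i.i.d. observations, and put $h_i=H_{ii}\in[0,1]$ and $r_i=U_i-(HU)_i$.

The error in predicting $U_i$ from the other observations is $(1-h_i)r_i+h_i(2-h_i)U_i$. Since $(1-h_i)^2+h_i(2-h_i)=1$, the Cauchy–Schwarz inequality bounds its squared modulus by $|r_i|^2+2h_i$.

Average over $i$, and use exchangeability and the minimizing property of ridge regression. After subtracting $\mathbb E|U-f_\xi|^2$, we get

$$\mathbb E\|\tilde f_\xi-f_\xi\|_2^2\le\inf_F\big\{\|F-f_\xi\|_2^2+\lambda\|F\|_{[1]}^2\big\}+\frac{2\,\mathbb E\operatorname{tr}H}{n+1}.$$

The infimum equals $\sum_j\frac\lambda{\mu_j+\lambda}|\langle f_\xi,e_j\rangle|^2\le\lambda^\beta\|f_\xi\|_{[\beta]}^2$. The trace of $H$ is a concave function of the empirical covariance operator. Jensen's inequality and (EVD) therefore give $\mathbb E\operatorname{tr}H\le\sum_j\mu_j/(\mu_j+\lambda)\le C\lambda^{-p}$. ∎

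**Proof of Theorem 6.** Since $\Omega$ is finite, it suffices to prove the first claim for a fixed $\omega$. Put $\epsilon_x^2=\int\|\tilde f_\xi-f_\xi\|_2^2\,d\Lambda_{\omega_x}$, and define $\epsilon_y$ likewise. For $\beta\le1$ and $1\le t<1+\beta/p$, Lemmas 8 and 10 give

$$\mathbb E\epsilon_x^2\le C\big[M'/n+(M')^{-\beta/p}S_X(\beta,\sqrt t\,\omega_x)\big].$$

Taking $t=1$ and $\beta=\min\{1,b_x(\omega_x)\}$ shows that $\mathbb E\epsilon_x^2\to0$. In case (b), taking $t=2$ and $\beta=\min\{1,b_x(\sqrt2\,\omega_x)\}>p$ gives $\mathbb E\epsilon_x^2=o(n^{-1/2})$. The same holds for $\epsilon_y$, and all these bounds are uniform over $\mathcal P$.

**Case (a).** We have

$$\bar\Sigma_\omega-P_nW=R+(P_n-P)[(\tilde f\tilde g-fg)\phi].$$

The last term has mean squared norm at most $2\,\mathbb E(\epsilon_x^2+\epsilon_y^2)/n=o(1/n)$.

For $R$, use Lemma 9 and (7) with $t=2$. The first and third terms of the lemma integrate to $O(M^{-B(2)})$ and $O(M/n^2)$, and both are $o(1/n)$. The middle term is also $o(1/n)$, because Lemma 8 gives $\int\|f_\xi^\perp\|_2^2\,d\Lambda_\omega\le CM^{-b_x(\omega_x)/p}\to0$, and likewise for $g$.

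**Case (b).** Given the training sample, $\tilde W-W$ has mean $\mathbb E[(f-\tilde f)(g-\tilde g)\phi]$. The norm of this mean is at most $\epsilon_x\epsilon_y=o_P(n^{-1/2})$. The conditional second moment of $\tilde W-W$ is at most $8(\epsilon_x^2+\epsilon_y^2)$. Hence $\|P_n(\tilde W-W)\|_\omega=o_P(n^{-1/2})$, uniformly over $\mathcal P$.

**Calibration.** Fix a conditionally independent law. Regard $W$ as a bounded, centered element of a real Hilbert space, with covariance $\Gamma_\omega\ne0$. By the central limit theorem,

$$n\|P_nW\|_\omega^2\Rightarrow\sum_j\lambda_j(\Gamma_\omega)\chi^2_{1,j}.$$

This limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. Let $c_\omega$ be its $1-\alpha$ quantile.

Both $W$ and $\tilde W$ are bounded, and $\mathbb E\|\tilde W-W\|_\omega^2\to0$. So $P_n[\tilde W\otimes\tilde W]\to\Gamma_\omega$ in trace norm, in probability. The eigenvalues then converge in $\ell^1$, which gives $\hat c_\omega\to c_\omega$ in probability.

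With probability tending to one, the decision at every $\omega\in\Omega$ therefore equals $\mathbf 1\{n\|P_nW\|_\omega^2>c_\omega\}$. These indicators are independent of $\hat\omega$, and each has mean tending to $\alpha$. Summing over the values of $\hat\omega$ finishes the proof. ∎
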